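\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\cR{{\cal R}}
\def\cK{{\cal K}}
\def\cF{{\cal F}}
\def\eps{\varepsilon}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hspace*{\fill}$\spadesuit$\\[2mm]}

\begin{document}

\begin{center}
{\Large \bf Expanding controls and exact convergence rates\\[1mm]
for the Maximal Residual Kaczmarz algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{0.5cm}

{\bf Abstract.}
Popa asked whether the maximal residual rule in Kaczmarz's algorithm generates a bounded or an expanding control. We first show that it generates expanding controls, for suitable initial approximations, on a class of incoherent matrices which contains Gaussian matrices with high probability. We then construct, for every number $m\ge3$ of equations, an open set of matrices on which the control is expanding for almost every initial approximation. There the longest absence of a row during $k$ steps is of exact order $\log k$. For three nearly equiangular rows, at angles between $60^\circ$ and $90^\circ$, we prove that the algorithm has an exact convergence rate, strictly better than the rate of every cyclic, almost cyclic or random control. For equiangular rows we classify the behavior at all angles, and we compute the rate explicitly at $60^\circ$ and at obtuse angles.

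%======================================================================
\section{Introduction}
\label{intro}

Kaczmarz's algorithm \cite{kacz} solves a consistent system $Ax=b$ by projecting, at step $k$, onto the hyperplane of one equation $i_k$. The sequence $(i_k)$ may be fixed in advance, as in the cyclic and almost cyclic versions, or drawn at random \cite{strohm}. It may also be generated by the iteration itself, by always taking an equation with the largest residual. As in \cite{popa}, we call this method Maximal Residual Kaczmarz (MRK, for short). For rows of equal norm it is the remotest set method, and it is equivalent to Gauss--Southwell relaxation for $AA^T$ and to matching pursuit.

Linear convergence of MRK follows from a bound on the worst single step \cite{ansorg,nutini}. Such a bound describes neither the order in which the rows are used nor the rate which is actually attained. In \cite[Section 5.2]{popa} Popa asked whether the indices produced by MRK form a control in the sense of Censor, Chen and Pajoohesh \cite{ccp11}, and whether this control is bounded or expanding. If it were always bounded, each run of MRK would be a run of the almost cyclic algorithm.

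The notes \cite{popa2,popa3} study the appearance of every index, but not the waiting times. The closest result on the index sequence that we know is due to Borodin and Kopeck\'a \cite{bk}. They found three two-dimensional subspaces of $\R^4$ for which the remotest projections follow an irrational rotation, so that the indices are not periodic, although they remain almost cyclic. Chaotic behavior was found by Davis, Mallat and Avellaneda \cite{dma} for matching pursuit with a special infinite dictionary, and by Chazelle \cite{chaz} for an averaging rule with two agents. The idea of studying an algorithm through its normalized error goes back at least to Akaike \cite{akaike}, and is developed in \cite{pwz}.

In the present paper we answer Popa's question. For independent rows, no two of them orthogonal, the indices form a control for almost every $x^0$, but this control need not be bounded. Typical Gaussian matrices admit expanding controls (Theorem \ref{t1} and Corollary \ref{c1}). For every $m\ge3$ there is an open set of matrices with $m$ rows on which almost all controls are expanding (Theorem \ref{t2}). For three equations the same analysis gives exact convergence rates (Theorems \ref{t3} and \ref{t4}). For example, if three unit rows make angles of $60^\circ$, then for almost every $x^0$
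\begin{equation}\label{q60}
\lim_{k\to\infty}\|x^k-x^*\|^{1/k}
=\frac12\exp\left(\frac{2\log^22+{\rm Li}_2(1/4)-\pi^2/12}{2\log3}\right)\approx0.6015,
\end{equation}
where ${\rm Li}_2(z)=\sum_{s\ge1}z^s/s^2$. For this matrix, no control chosen independently of $x^0$ achieves a rate below $1/\sqrt2\approx0.7071$, except on a null set.

Section \ref{prelim} contains the definitions and two elementary propositions. Section \ref{incoh} treats incoherent matrices, and section \ref{equi} treats equiangular rows and the open sets built from them. In section \ref{final} we state what remains open.

%======================================================================
\section{Preliminaries}
\label{prelim}

Let $A$ be an $m\times n$ matrix with nonzero rows $A_i$, let $\theta_{ij}$ be the angle between $A_i$ and $A_j$, and let $b\in\cR(A)$.

\medskip\noindent
{\bf Algorithm MRK.} {\it Initialization:} $x^0\in\R^n$.\\
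{\it Iterative step:} compute $r^k=Ax^k-b$, select $i_k$ with $|r^k_{i_k}|=\|r^k\|_\infty$ and set
\begin{equation}\label{mrk}
x^{k+1}=x^k-\frac{r^k_{i_k}}{\|A_{i_k}\|^2}A_{i_k}.
\end{equation}

We speak of a {\em tie} when $i_k$ is not unique. The iterates converge to the solution $x^*$ nearest to $x^0$ (see \cite{ansorg}). The error $e^k=x^k-x^*$ belongs to $\cR(A^T)$ and satisfies $e^{k+1}=P_{i_k}e^k$, where $P_j$ is the orthogonal projection onto $A_j^\perp$.

\begin{definition}[\cite{ccp11}]
The sequence $(i_k)$ is a {\bf control} if it can be divided into consecutive finite windows, each containing all of $1,\dots,m$. We call it {\bf bounded}, or almost cyclic, if the windows can be chosen of bounded length, and {\bf expanding} otherwise.
\end{definition}

Let $\Gamma(k)$ be the greatest length of a block of consecutive terms of $i_0,\dots,i_{k-1}$ in which some index is missing. A control is expanding if and only if $\Gamma(k)\to\infty$.

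\begin{definition}
The iterates have {\bf exact rate} $q$ if $\|x^k-x^*\|^{1/k}\to q$.
\end{definition}

We define the $m\times m$ matrix $C$ by
$$
c_{lj}=\frac{\langle A_l,A_j\rangle}{\|A_j\|^2}.
$$
If $e=\sum_jy_jA_j/\|A_j\|^2$, its residual is $r(e)=Ae=Cy$. A step with row $j$ acts by
\begin{equation}\label{step}
r_l\mapsto r_l-c_{lj}r_j\quad(1\le l\le m),\qquad y_j\mapsto y_j-r_j,
\end{equation}
and does not change the other coefficients $y_l$. We put $E_i=\cR(A^T)\cap A_i^\perp$. The map $P_j:E_i\to E_j$ fixes $E_i\cap E_j$ and multiplies volumes by $|\cos\theta_{ij}|$. In particular it is bijective when $c_{ij}\ne0$.

``Almost every'' refers to Lebesgue measure. The residuals depend only on $r^0$. Hence, for ${\rm rank}(A)=m$, our statements for fixed $b$ and almost every $x^0$ also hold for fixed $x^0$ and almost every $b$.

\begin{proposition}\label{p1}
Suppose that ${\rm rank}(A)=m\ge2$ and that no two rows are orthogonal. For almost every $x^0$ there are no ties and $(i_k)$ is a control.
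\end{proposition}

\begin{proof}
For a fixed word $i_0,\dots,i_{k-1}$, the linear map $r^0\mapsto r^k$ is onto the hyperplane $r_{i_{k-1}}=0$. None of the functionals $r_j\pm r_l$ ($j\ne l$) vanishes identically there. Neither does any $y_j$, because each row of $C$ has at least two nonzero entries. There are countably many words, so for almost every $x^0$ all these quantities are nonzero at all steps. If row $j$ were not used after step $k$, then $y_j$ would remain a nonzero constant, contradicting $e^k\to0$.
\end{proof}

We denote by $G_g$ the $3\times3$ matrix with unit diagonal and all other entries equal to $g$. It is positive definite for $-1/2<g<1$, and
\begin{equation}\label{inv}
(G_g^{-1}r)_j=\frac{(1+g)r_j-g(r_i+r_l)}{(1-g)(1+2g)},\qquad\{i,j,l\}=\{1,2,3\}.
\end{equation}

\begin{remark}
It is not enough to assume in Proposition \ref{p1} that the initial coefficients $y_j$ are nonzero (compare \cite[Proposition 2]{popa3}). For $AA^T=G_{1/3}$ and $r^0=(0,3,2)$ we have $y^0=\frac32(-1,2,1)$. The first step makes $y_2=0$, and by (\ref{inv}) row $2$ is never selected again.
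\end{remark}

\begin{proposition}\label{p2}
Let ${\rm rank}(A)=m=3$, and apply (\ref{mrk}) with any fixed index sequence. For almost every $x^0$,
$$
\liminf_{k\to\infty}\|e^k\|^{1/k}\ge\min_{i\ne j}|\cos\theta_{ij}|^{1/2}.
$$
The same holds almost surely for a random sequence independent of $x^0$.
\end{proposition}

\begin{proof}
Let $\Pi_k=P_{i_{k-1}}\cdots P_{i_0}$, acting on $\cR(A^T)$. It multiplies areas in the plane $E_{i_0}$ by at least $\min|\cos\theta_{ij}|^{k-1}$, so $\|\Pi_k\|_2^2$ is at least this number. If $v_k$ is a leading unit right singular vector, then $\|e^k\|\ge\|\Pi_k\|_2|\langle e^0,v_k\rangle|$. By the Borel--Cantelli lemma, almost every $e^0$ satisfies $|\langle e^0,v_k\rangle|\ge k^{-2}$ for large $k$. The last assertion follows from Fubini's theorem.
\end{proof}

%======================================================================
\section{The incoherent case}
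\label{incoh}

In this section $m\ge3$, and $A$ may be square, underdetermined or overdetermined. Let $\mu=\max_{l\ne j}|c_{lj}|$. We define a directed graph on $\{2,\dots,m\}$ by drawing an edge $j\to l$, for $j\ne l$, when
\begin{equation}\label{edge}
|c_{jl}|\ge3\mu^2\quad{\rm and}\quad|c_{jl}-c_{1l}c_{j1}|\ne|c_{j1}-c_{l1}c_{jl}|.
\end{equation}
We write $(j,1)^N$ for the word $j,1$ repeated $N$ times.

\begin{theorem}\label{t1}
Suppose that $\mu<1/3$, that $c_{1j}\ne0$ for all $j$, and that the graph (\ref{edge}) is strongly connected. Then there are an integer $N_*$ and, for each edge, a word $w_{jl}\in\{(j,1),(j,l,1)\}$ with the following property. For every path $j_1\to j_2\to\cdots$ and all integers $N_s\ge N_*$, there is an $x^0$ for which MRK has no ties and produces the sequence
\begin{equation}\label{word}
(j_1,1)^{N_1}\,w_{j_1j_2}\,(j_2,1)^{N_2}\,w_{j_2j_3}\,(j_3,1)^{N_3}\cdots.
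\end{equation}
In particular MRK generates expanding controls, among them controls with $\limsup\Gamma(k)/k=1$.
\end{theorem}

\begin{proof}
We connect repelling periodic orbits, as in Marotto's construction \cite{marotto}. Let
$$
K_{ij}=\{e\in E_i:\ |r_j(e)|>|r_l(e)|\ \mbox{for all}\ l\ne j\}.
$$
We need two facts, the first of which is a case of Tropp's exact recovery argument \cite{tropp}.

(a) If $e\ne0$ is a combination of $A_i$ and $A_j$, then only $i$ or $j$ can be selected at $e$. Indeed, with $Y=\max(|y_i|,|y_j|)$ we have $\max(|r_i|,|r_j|)\ge(1-\mu)Y$, while the other residuals have modulus at most $2\mu Y$.

(b) If $e\in E_i$ and $P_je\in K_{ji}$, then $e\in K_{ij}$. Indeed, $r_i(P_je)=-c_{ij}r_j(e)\ne0$, and for $l\ne i,j$ relation (\ref{step}) gives
$$
|r_l(e)|\le|r_l(P_je)|+\mu|r_j(e)|\le2\mu|r_j(e)|.
$$

For $j\ne1$ let $R_j=P_1P_j:E_1\to E_1$ and $v_j=P_1A_j$. By (a), $v_j\in K_{1j}$. The map $R_j$ fixes $E_1\cap E_j$ and multiplies $v_j$ by $\cos^2\theta_{1j}\in(0,1)$. By (b), if $e\in K_{1j}$, then MRK started at $R_j^{-N}e$ follows $(j,1)^N$ without ties and arrives at $e$. As $N\to\infty$, the direction of $R_j^{-N}e$ tends to that of $v_j$, uniformly on compact sets of directions in $K_{1j}$. Here directions are points of the projective space of $E_1$.

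Now fix an edge $j\to l$. Let $f$ be the vector with coefficients $y_1=c_{jl}$, $y_l=-c_{j1}$ and all others zero. Then
$$
r_j(f)=0,\qquad r_1(f)=c_{jl}-c_{1l}c_{j1},\qquad r_l(f)=c_{l1}c_{jl}-c_{j1},
$$
and $\|r(f)\|_\infty\le\mu+\mu^2$. Put
$$
p=f+\alpha\frac{A_j}{\|A_j\|^2},\qquad\alpha=-\frac{r_1(f)}{c_{1j}}.
$$
We have $p\in E_1$, $P_jp=f$ and $r_j(p)=\alpha$, and (\ref{edge}) gives $|\alpha|\ge2\mu$. For $h\ne j$,
$$
|r_h(p)|\le\mu+\mu^2+\mu|\alpha|\le\frac{1+3\mu}{2}|\alpha|<|\alpha|.
$$
Thus MRK moves from $p$ to $f$. By (a) and (\ref{edge}) it then selects, without ties, either $1$, or $l$ followed by $1$. This defines $w_{jl}$. The corresponding product of projections $W_{jl}:E_1\to E_1$ is invertible and maps $p$ to a nonzero multiple of $v_l$.

By continuity we can choose compact neighborhoods $U_l$ of the directions of $v_l$ so small that, for each edge, MRK follows $w_{jl}$ without ties on $W_{jl}^{-1}U_l$. The latter is a compact set of directions in $K_{1j}$. Hence there is $N_*$ such that $R_j^{-N}W_{jl}^{-1}U_l\subset U_j$ for all edges and all $N\ge N_*$. With $\Psi_s=R_{j_s}^{-N_s}W_{j_sj_{s+1}}^{-1}$, the sets $\Psi_1\cdots\Psi_sU_{j_{s+1}}$ are nonempty, compact and nested. Any $e^0$ whose direction lies in their intersection produces (\ref{word}).

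For the last assertion, take a path which visits every vertex infinitely often and let $N_s$ increase rapidly.
\end{proof}

\begin{corollary}\label{c1}
Fix an integer $d\ge1$, let $3\le m\le n^d$, and let $A$ have independent standard Gaussian entries. With probability tending to $1$ as $n\to\infty$, the conclusion of Theorem \ref{t1} holds for $A$, and also for the matrix obtained by normalizing its rows.
\end{corollary}

\begin{proof}
The conditions involving $\ne$ hold almost surely. With probability tending to $1$ we have $n/2\le\|A_j\|^2\le2n$ for all $j$ and $\mu^2=O(\log n/n)$. Then $j$ and $l$ are joined in both directions as soon as $|\cos\theta_{jl}|\ge B\log n/n$, for a constant $B=B(d)$. This inequality fails with probability $O(\log n/\sqrt n)$. For fixed $l$ these failures are independent, by rotation invariance.

Consider the first $\min(m-1,2d+2)$ vertices. The inequality holds for all pairs of them with probability tending to $1$. For any further vertex, it fails with all of them with probability $O((\log n/\sqrt n)^{2d+2})=o(n^{-d})$. A union bound completes the proof.
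\end{proof}

%======================================================================
\section{The equiangular case and its perturbations}
\label{equi}

The initial approximations in Theorem \ref{t1} are special. We now turn to matrices for which expanding controls occur almost everywhere.

%----------------------------------------------------------------------
\subsection{Reduction to an interval map}
\label{map}

Let $AA^T=G_g$ with $g\ne0$, and put $a=1/g$. Suppose that row $i$ has just been used, that row $j$ is selected next, and that $l$ is the third row. Then $r_i=0$, and the state is described, up to a factor, by
$$
t=r_l/r_j\in[-1,1].
$$
After the step the new residual satisfies $r'_l/r'_i=u$, where $u=1-at$. If $|u|<1$ the following row is $i$, and we call this a {\em return}. If $|u|>1$ the following row is $l$. Thus $t$ evolves under the continuous map
\begin{equation}\label{T}
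T(t)=\begin{cases}u,&|u|\le1,\\ 1/u,&|u|\ge1,\end{cases}
\qquad{\rm and}\qquad\frac{\|r'\|_\infty}{\|r\|_\infty}=\max(|g|,|t-g|).
\end{equation}
Up to two steps, the blocks in which a row is missing are the runs of consecutive returns. The branches of $T$ meet at $0$ and, if $g\le1/2$, at $2g$. With $t_*=g/(1+g)$ we have
\begin{equation}\label{orbit}
2g\mapsto-1\mapsto t_*\mapsto t_*.
\end{equation}

For $g>0$ we measure lengths $|J|$ of intervals by the element $dt/(at^2-t+1)$. Since $a(at^2-t+1)=u^2-u+a$, the map $T$ stretches this element by the continuous factor
\begin{equation}\label{lambda}
\lambda(t)=\begin{cases}\dfrac{u^2-u+a}{au^2-u+1}=1+\dfrac{(a-1)(1-u^2)}{au^2-u+1},&|u|\le1,\\[3mm] 1,&|u|\ge1.\end{cases}
\end{equation}

\begin{lemma}\label{l1}
(i) If $0<g<1$, there is $N_0$ such that $\prod_{s<N_0}\lambda(T^st)\ge4$ for all $t$.\\
(ii) If $0<g<1/2$, the points whose orbit reaches $2g$ without first visiting $0$ are dense in $[-1,1]$.
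\end{lemma}

\begin{proof}
(i) If $t\le0$, then $T(t)>0$. If $t\ge2g$, then
$$
0<T^2(t)=\frac{at-1}{at-1+a}<t-g.
$$
So every orbit enters $(0,2g)$ within a bounded number of steps. There $\lambda>1$, while $\lambda\ge1$ everywhere. The assertion follows by compactness.

(ii) Call these points good. The point $2g$ is good, and so is its preimage $g-1/2<0$. The iterates of $2g$ under the inverse branch $h(t)=g(1-t)$ are good and tend to $t_*$.

Suppose that an open interval $J$ contains no good point. We may assume $0\notin J$. Then $T$ is monotone on $J$, and $T(J)$ contains no good point. If $0\notin T(J)$, we replace $J$ by $T(J)$. Otherwise $g\in J\subset(0,2g)$ and $T(J)\subset[g-1/2,t_*]$, and we replace $J$ by the longer component of $T(J)\setminus\{0\}$.

In the second case $\lambda\ge2+\kappa$ on $J$, for some $\kappa=\kappa(g)>0$. Indeed, $\lambda>2$ is equivalent to
$$
(2a-1)u^2-u-(a-2)<0.
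$$
The left side is convex in $u$. It is negative at $u=t_*$, where $\lambda=a>2$. At $u=g-1/2$ it equals $-(a-2)(2a^2+3a-2)/(4a^2)<0$.

Repeating the replacement therefore never decreases $|J|$, and multiplies it by at least $1+\kappa/2$ in the second case. Together with (i) this gives $|J|\to\infty$, which is impossible.
\end{proof}

%----------------------------------------------------------------------
\subsection{Expanding controls on open sets of matrices}
\label{open}

\begin{theorem}\label{t2}
Let $3\le m\le n$, $0<g<1/2$ and $0<\delta<1$. There is a nonempty open set of $m\times n$ matrices of rank $m$ on which, for every $b$ and almost every $x^0$, MRK generates an expanding control with
\begin{equation}\label{loglaw}
(1-\delta)\frac{m-2}{\log(1/g)}\le\liminf_{k\to\infty}\frac{\Gamma(k)}{\log k}
\le\limsup_{k\to\infty}\frac{\Gamma(k)}{\log k}\le(1+\delta)\frac{m-2}{\log(1/g)}.
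\end{equation}
For $m=3$ this set contains every $A$ for which $AA^T$ is sufficiently close to $G_g$.
\end{theorem}

\begin{proof}
Residuals are measured in the maximum norm.

\medskip
{\it Step 1: the matrices.} Let $A^0$ have first three rows with Gram matrix $G_g$. If $m>3$, let the other rows be mutually orthogonal, of norm $W$, with
$$
\langle A^0_l,A^0_j\rangle=\beta_l:=4+3(m-l),\qquad j\le3<l.
$$
For large $W$ this Gram matrix is positive definite, so $A^0$ exists. We call {\em round} a word $j,4,5,\dots,m$ with $j\le3$. For $m=3$ a round is a single step.

Let $m>3$, and suppose that a row $j\le3$ is selected, say with $r_j=1=\|r\|$. After this step the first three residuals have modulus less than $3/2$. The others have moduli in the disjoint intervals $[\beta_l-1,\beta_l+1]\subset[3,\infty)$. A step with $l>3$ changes the first three residuals by $O(W^{-2})$ and no other residual except $r_l$. So the rows $4,\dots,m$ follow in this order. Afterwards their residuals vanish, while the $j$-th residual equals $W^{-2}\sum_{l>3}\beta_l(\beta_l-r_l)\ge W^{-2}$. Hence the next row is again one of the first three.

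These comparisons are strict, uniformly in $r$. Thus, for all $A$ near $A^0$, the index sequence consists of rounds from the first index $j\le3$ onward.

Let $M_j$ be the matrix by which the round beginning with $j$ acts on $r$. Define $M_j^0$ by
$$
(M_j^0r)_l=r_l-(G_g)_{lj}r_j\quad(l\le3),\qquad(M_j^0r)_l=0\quad(l>3).
$$
Given $\eps>0$, we take $W$ large and then $A$ close to $A^0$, so that
\begin{equation}\label{close}
\|M_j-M_j^0\|\le\eps,\qquad|y_j-(G_g^{-1}(r_1,r_2,r_3)^T)_j|\le\eps\|r\|\qquad(j\le3),
\end{equation}
where $y=C^{-1}r$. This is possible because, for $A^0$, the matrix $C$ tends as $W\to\infty$ to a block lower triangular matrix with diagonal blocks $G_g$ and $I$. We also require that no two rows be orthogonal, so that Proposition \ref{p1} applies. We obtain a nonempty open set, and it remains to prove (\ref{loglaw}) for small $\eps$. All constants below are independent of $\eps$.

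\medskip
{\it Step 2: the initial rounds.} Let $\cK$ be the set of $r\ne0$ for which all $|r_l|$ with $l>3$, and at least one of $|r_1|,|r_2|,|r_3|$, are at most $g\|r\|/2$. It does not meet the kernel of any $M_j^0$. By compactness, $\|M_jr\|\ge c_0\|r\|$ on $\cK$ for some $c_0>0$ and all small $\eps$.

For every $r$, the coordinates $j,4,\dots,m$ of $M_jr$ have modulus at most $\eps\|r\|$. Therefore
$$
M_jr\notin\cK\quad\Longrightarrow\quad\|M_jr\|\le(2\eps/g)\|r\|.
$$
In particular $M_j\cK\subset\cK$ for small $\eps$.

Let $B$ be the product of the steps which precede the first round. It fixes every vector supported on $\{1,2,3\}$, and some of these vectors lie in $\cK$. So each of the $3^k$ products $M=M_{j_k}\cdots M_{j_1}B$ has norm at least $c_0^k$. If no round ends in $\cK$, then for every $k$ one of these products satisfies $\|Mr^0\|\le(2\eps/g)^k\|Br^0\|$. For fixed $B$, such $r^0$ occupy a part of the unit cube of measure $O((6\eps/(gc_0))^k)$, which tends to $0$. There are countably many $B$, so almost every run enters $\cK$.

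After one more round, beginning with $i$ say, the next round begins with some $j\ne i$. Let $l$ be the third index in $\{1,2,3\}$, and put
$$
t=r_l/r_j\in[-1,1],\qquad z=(r_i,r_4,\dots,r_m)/r_j=O(\eps).
$$
For each preceding word, $r^0\mapsto r$ is a linear map onto a hyperplane on which one coordinate of $z$ vanishes. By Fubini's theorem it suffices to prove (\ref{loglaw}) for each fixed $z=O(\eps)$ and almost every $t$.

\medskip
{\it Step 3: segments.} Put $\eta=\sqrt\eps$. A {\em flat segment} is a set of states $(t,z(t))$, $t\in J\subset[-1,1]$, with fixed $i,j$, where $z$ is affine and $\|z\|,\|dz/dt\|\le\eta$. Its length is $|J|$. Normalize $r_j=1$. After one round the residuals are affine functions of $t$ with
$$
r'_i=-g+O(\eta),\qquad r'_l=t-g+O(\eta),\qquad r'_j,r'_4,\dots,r'_m=O(\eps),
$$
and the error terms have slopes of the same orders. Hence $r'_l/r'_i$ is $O(\eta)$-close to $1-at$ in the $C^2$ norm.

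The points where $|r'_l/r'_i|=1$ cut $J$ into at most three pieces, and they lie within $O(\eta)$ of $0$ or $2g$. On each piece the new coordinate $t'$ is a M\"obius function of $t$, with $t'=T(t)+O(\eta)$. Its stretching factor is $\lambda(t)+O(\eta)$, and the logarithm of this factor has bounded derivative. The new $z$ is affine in $t'$, because projective maps preserve segments, and its size and slope are $O(\eps)$. So each piece is mapped onto a flat segment. Also
\begin{equation}\label{lower}
\|r'\|\ge(g-O(\eta))\|r\|.
\end{equation}

Choose a point at random on a flat segment $J_0$, uniformly with respect to length. Until the end of the proof $k$ counts rounds. Let $J_k$ be the segment which contains the image of the point after $k$ rounds, and let $\cF_k$ be the $\sigma$-algebra generated by the corresponding partition of $J_0$.

By Lemma \ref{l1}(i), any $N_0$ rounds stretch by at least $2$. The successive preimages of $J_k$ thus have geometrically decreasing lengths. Summing the oscillations of the logarithm of the stretching factor over them, we obtain a constant $D$ such that
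\begin{equation}\label{dist}
\mbox{given $\cF_k$, the density of the point on $J_k$ lies in }\left[\frac1{D|J_k|},\frac D{|J_k|}\right].
\end{equation}

\medskip
{\it Step 4: short segments are rare.} We prove a growth lemma of the kind used for billiards (see \cite{cm}). Suppose that $N$ rounds divide $J_k$ into pieces $I_\alpha$ with images $I'_\alpha$. By (\ref{dist}),
$$
\mathbb E\left(|J_{k+N}|^{-1}\mid\cF_k\right)\le\frac{D\,\Sigma}{|J_k|},\qquad
\Sigma=\sum_\alpha\frac{|I_\alpha|}{|I'_\alpha|},
$$
and $\Sigma$ is bounded in terms of $N$. We claim that, for a suitable $N$, we have $\Sigma\le1/(2D)$ whenever $\eps$ and $|J_k|$ are small enough.

By compactness it suffices to consider $\eps\to0$ and segments shrinking to a point $t_0$. Let $t_s=T^st_0$ and $\Lambda=\prod_{s<N}\lambda(t_s)$, and let $\nu$ be the number of $s<N$ with $t_s\in\{0,2g\}$. Since $T$ and $\lambda$ are continuous, there are eventually at most $2^\nu$ pieces, each stretched by at least $\Lambda/2$. By (\ref{orbit}), the orbit visits $2g$ at most once. If $t_s=0$ and $s\ge1$, then $t_{s-1}=g$ and $\lambda(t_{s-1})=a$. Hence $\Lambda\ge a^{\nu-2}$ and
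$$
\Sigma\le8\Lambda^{\sigma-1},\qquad\sigma=\frac{\log2}{\log a}<1.
$$
By Lemma \ref{l1}(i) this is less than $1/(2D)$ for large $N$, uniformly in $t_0$. The claim follows.

Thus $\mathbb E(|J_{k+N}|^{-1}\mid\cF_k)\le\frac12|J_k|^{-1}+O(1)$ for segments of any length. By iteration there is a constant $C_1$ such that
\begin{equation}\label{growth}
\mathbb E\left(|J_{k+s}|^{-1}\mid\cF_k\right)\le C_1\left(2^{-s/N}|J_k|^{-1}+1\right),\qquad k,s\ge0.
\end{equation}

\medskip
{\it Step 5: the upper bound.} The points of $J_k$ which make $\ell$ consecutive returns form an interval of length $O((a-O(\eta))^{-\ell})$. By (\ref{dist}) and (\ref{growth}), this event has probability of the same order. For $\ell=\lceil(1+\delta)\log k/\log a\rceil$ and small $\eps$, these probabilities are summable in $k$. A round has $m-2$ steps and contains all rows $l>3$. The Borel--Cantelli lemma now gives the upper bound in (\ref{loglaw}).

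\medskip
{\it Step 6: the lower bound.} Put $\xi=1/(4C_1)$. By Lemma \ref{l1}(ii) there is a finite set of good points in $(-1,1)$ which meets the middle half of every interval of length $\xi$. Each of them has an arbitrarily small closed neighborhood which an iterate of $T$ maps onto a neighborhood of $2g$, without meeting $0$ or $2g$ earlier. This persists for small $\eps$. Hence there is a fixed closed interval $V\subset(t_*,1)$, centered at $2g$, such that
\begin{equation}\label{cover}
\begin{array}{c}
\mbox{every flat segment of length at least $\xi$ has a piece whose image,}\\
\mbox{after a bounded number of rounds, covers all $t\in V$.}
\end{array}
\end{equation}

On such an image let $j$ be the next row, and normalize $r_j=1$. By (\ref{inv}) and (\ref{close}), after the round the coefficient $y_j$ is the affine function
$$
y_j=-\frac{g(t-2g)}{(1-g)(1+2g)}+O(\eta).
$$
It vanishes at a point $t^\circ$ in the middle half of $V$, so $|y_j|=O(|t-t^\circ|)$. This coefficient stays constant until row $j$ is selected again. At that moment $|r_j|=\|r\|$, and (\ref{inv}) and (\ref{close}) give
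$$
|y_j|\ge\left(\frac1{1+2g}-\eps\right)\|r\|\ge\frac{\|r\|}3.
$$
By (\ref{lower}), row $j$ is therefore missing from $\ell$ consecutive rounds whenever $|t-t^\circ|\le c\,(g-O(\eta))^\ell$. Here and below $c$ denotes small positive constants.

Take $\ell=\lfloor(1-\delta)\log k/\log a\rfloor$. Divide the rounds between $k/2$ and $k$ into blocks of length $\lceil C_2\log k\rceil$, with $C_2$ large. Suppose that a block starts with a segment of length at least $k^{-3}$. By (\ref{growth}) and Markov's inequality, after $O(\log k)$ rounds the length is at least $\xi$ with conditional probability at least $1/2$. By (\ref{dist}), (\ref{cover}) and the preceding paragraph, the block then contains $\ell$ consecutive rounds missing a row with conditional probability at least
$$
c\,(g-O(\eta))^\ell\ge c\,k^{-1+\delta/2}.
$$
By (\ref{growth}), the probability that some block starts with a segment shorter than $k^{-3}$ is $O(k^{-2})$. So the probability that no block contains such $\ell$ rounds is at most
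$$
O(k^{-2})+\left(1-c\,k^{-1+\delta/2}\right)^{ck/\log k}.
$$
This is summable, which proves the lower bound in (\ref{loglaw}).
\end{proof}

%----------------------------------------------------------------------
\subsection{Exact convergence rates}
\label{rates}

We use the following theorem of Lasota and Yorke \cite[Theorem 1]{ly}. Let $F$ be a map of an interval with finitely many branches, each of class $C^2$ up to its endpoints, and with $\inf|F'|>1$. Then, for every integrable density, the Ces\`aro means of its images under $F$ converge in $L^1$ to an invariant density of bounded variation.

Let $B$ have positive measure and $F(B)\subset B$. Starting from the indicator of $B$, we obtain a nonzero limit which vanishes almost everywhere outside $B$. Since it has bounded variation, it is positive on an interval. Consequently
\begin{equation}\label{LY}
\begin{array}{c}
\mbox{$B$ carries an invariant probability measure}\\
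\mbox{and contains almost every point of some interval.}
\end{array}
\end{equation}

\begin{theorem}\label{t3}
Let $m=3$ and $0<g<1/2$. If $AA^T$ is sufficiently close to $G_g$, there is a number
$$
q(A)<\min_{i\ne j}|\cos\theta_{ij}|^{1/2}
$$
such that MRK has exact rate $q(A)$ for every $b$ and almost every $x^0$.
\end{theorem}

\begin{proof}
We use the notation of the previous proof. Now $z=0$, so the iteration defines a piecewise M\"obius map $F$ on six copies of $[-1,1]$, one for each pair $(i,j)$. We place the copies side by side and parametrize them by length. Then (\ref{LY}) applies to $F^{N_0}$.

The number $\log(\|r^{k+1}\|_\infty/\|r^k\|_\infty)$ is a bounded function of the state. The set where its time averages diverge is invariant. This set is null, by (\ref{LY}) and Birkhoff's ergodic theorem. So an exact rate exists almost everywhere.

To show that the rate is constant, it suffices to show that any two forward invariant sets of positive measure intersect. By (\ref{LY}), (\ref{growth}) and (\ref{cover}), such a set contains almost all of $V$ in some copy $(i,j)$. In the unperturbed system, two steps send small left and right neighborhoods of $2g$ onto right neighborhoods of $t_*$, in the copies $(i,l)$ and $(l,i)$ respectively. Let $V'\subset(t_*,1)$ be a closed interval with $V$ in its interior. For large $s$ these neighborhoods contain $h^{2s}(V')$, where $h(t)=g(1-t)$, and $2s$ returns map this interval onto $V'$ in the same copy. The intervals involved avoid $0$ and $2g$ until the end, so for small $\eps$ their images still cover $V$. The moves $(i,j)\to(i,l)$ and $(i,j)\to(l,i)$ connect all six copies. Hence the set contains almost all of $V$ in every copy, as required.

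Finally, on both branches
$$
\left|\frac{dt'}{dt}\right|=|c_{ij}|\,\frac{\|r\|_\infty^2}{\|r'\|_\infty^2}.
$$
Since any $N_0$ steps stretch by at least $2$, we get $q(A)^2\le(g+\eps)2^{-1/N_0}$. This is less than $\min|\cos\theta_{ij}|$ when $AA^T$ is close to $G_g$.
\end{proof}

\begin{corollary}\label{c2}
For the matrices of Theorem \ref{t3}, and for any cyclic, almost cyclic or random control chosen independently of $x^0$, the ratio of the error of MRK to the error under that control tends to zero exponentially, for almost every $x^0$ (and almost surely).
\end{corollary}

\begin{proof}
Combine Theorem \ref{t3} with Proposition \ref{p2}.
\end{proof}

The last theorem covers all equiangular triples of independent unit rows, except the trivial orthogonal one.

\begin{theorem}\label{t4}
Let $AA^T=G_g$.\\
(i) Let $1/2<g<1$. For almost every $x^0$ the control is bounded but not eventually periodic, and MRK has an exact rate $q(g)<\sqrt g$.\\
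(ii) Let $0<g\le1/2$. For almost every $x^0$ the control is expanding, with $\Gamma(k)\sim\log k/\log(1/g)$, and MRK has an exact rate $q(g)<\sqrt g$. The number $q(1/2)$ is given by (\ref{q60}).\\
(iii) Let $g=-\gamma$ with $0<\gamma<1/2$. Up to a null set, the initial approximations split into two sets with nonempty interiors. On the first the control is eventually cyclic, with exact rate $(\gamma+\sqrt{\gamma^2+4\gamma})/2$. Almost everywhere on the second it is expanding, with $\Gamma(k)\sim\log k/\log(1/\gamma)$ and exact rate
\begin{equation}\label{qneg}
q(-\gamma)=\gamma\exp\left(\frac1{\log(1/\gamma-1)}\int_2^{1/\gamma}\frac{\log(v-1)}v\,dv\right).
\end{equation}
Moreover, every control on $\{1,2,3\}$ with $i_{k+1}\ne i_k$ for all $k$ is generated by MRK, without ties, from some $x^0$.
\end{theorem}

\begin{proof}
(i) Here $1<a<2$, all $t>0$ give returns, and $T$ takes values in $[1-a,1]$. Apart from the beginning of the orbit, each run of returns starts at a point of $T([1-a,0])$, that is, at a point
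$$
t\ge\frac1{1-a+a^2}>\frac1{1+a}=t_*.
$$
A return multiplies the distance to $t_*$ by $a$, so these runs have bounded length. The initial run is finite unless the orbit hits $t_*$. Thus almost every control is bounded.

By Lemma \ref{l1}(i), a given sequence of branches belongs to at most one $t$. So only countably many $t$ give an eventually periodic control. The same lemma shows that some image of any interval contains $0$ in its interior. By (\ref{LY}), two forward invariant sets of positive measure therefore intersect. The assertion about the rate now follows as in Theorem \ref{t3}.

(iii) On $[0,1]$ we have $T(t)=\gamma/(\gamma+t)$. This interval is invariant, it produces no returns, and its orbits tend to $t_+=(-\gamma+\sqrt{\gamma^2+4\gamma})/2$. By (\ref{T}) the rate is $\gamma+t_+$. On $(t_*,0)$ we have $T(t)-t_*=(t-t_*)/\gamma$, so these points eventually enter $[0,1]$.

On the remaining interval $[-1,t_*]$ we put $s=-t$. Then $T$ becomes
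\begin{equation}\label{S}
S(s)=\begin{cases}(s-\gamma)/\gamma,&s\le2\gamma,\\ \gamma/(s-\gamma),&s\ge2\gamma,\end{cases}
\qquad s\in I=\left[\frac\gamma{1-\gamma},1\right].
\end{equation}
Both cases occur on open sets of initial approximations, since $r^0=(1,g+\tau,g+\tau t)$ with small $\tau\ne0$ leads in one step to the state $t$.

Both branches of $S$ are onto $I$, and both stretch the element $ds/s$ by $s/(s-\gamma)\ge1/(1-\gamma)>1$. The inverse branches are $\gamma(1+s)$ and $\gamma(1+1/s)$. As for the Farey map, the identity
$$
\frac1{1+s}+\frac1{s(1+s)}=\frac1s
$$
shows that $ds/s$ is invariant. Every interval has an image equal to $I$, so this measure is ergodic by (\ref{LY}). By (\ref{T}) and Birkhoff's theorem, $\log q$ is the mean of $\log\max(\gamma,s-\gamma)$ with respect to it. The substitution $s=\gamma v$ gives (\ref{qneg}).

Given any finite sequence of branches, the current point has a density on all of $I$ which is bounded above and below by positive constants, as in (\ref{dist}). So the conditional probability of $\ell$ consecutive returns lies between two constant multiples of $\gamma^\ell$. The Borel--Cantelli arguments of Steps 5 and 6 give $\Gamma(k)\sim\log k/\log(1/\gamma)$.

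For the last assertion, start with $r^0_{i_0}=1$ and the other two residuals equal to $0$ and $-s$. The given control prescribes a sequence of branches of $S$. Both branches are onto, so nested closed intervals provide an $s$ which follows this sequence. A tie would mean that the orbit visits $1$. The orbit would then stay at the fixed point $\gamma/(1-\gamma)$, and only two indices would recur, which is excluded.

(ii) For $g<1/2$ we apply Theorem \ref{t2}, with $\delta$ arbitrarily small, and Theorem \ref{t3}. For $g=1/2$ the map $T$ interchanges $[-1,1/3]$ and $[1/3,1]$. On the second interval $T^2$ is the map (\ref{S}) with $\gamma=1/4$, and two steps multiply $\|r\|_\infty$ by $\max(1/4,s-1/4)$. A run of $\ell$ returns of $S$ corresponds to a run of $2\ell+O(1)$ returns of $T$. By (iii), $\Gamma(k)\sim\log k/\log2$ and $q(1/2)=\sqrt{q(-1/4)}$. Finally,
$$
\int_2^4\frac{\log(v-1)}v\,dv=\frac32\log^22+{\rm Li}_2(1/4)-{\rm Li}_2(1/2)
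$$
and ${\rm Li}_2(1/2)=\pi^2/12-\frac12\log^22$, which gives (\ref{q60}).
\end{proof}

%======================================================================
\section{Final comments}
\label{final}

{\bf 5.1} The maximal residual rule is not a special case of the almost cyclic one. It admits expanding controls on typical Gaussian matrices, and on open sets of matrices it produces them from almost every initial approximation. By Theorem \ref{t4}(iii), already for one fixed $3\times3$ matrix the only restriction on the control is that no index is repeated immediately.

{\bf 5.2} The question in \cite{popa} also concerns the random control. Independent selections with positive probabilities almost surely contain every finite word infinitely often, so for $m\ge2$ this control is expanding. Its longest absences are of order $\log k$, like the longest runs in coin tossing. Theorem \ref{t2} gives the same order for the deterministic rule.

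{\bf 5.3} Corollary \ref{c1} and all the results for $m=3$ include matrices with unit rows, and so they apply to the remotest set control. For $m>3$ the open sets of Theorem \ref{t2} use rows of unequal norms, and we have not proved an analogue with unit rows. We also do not know whether, for a large Gaussian matrix, the control is expanding for almost every $x^0$.

{\bf 5.4} All statements concern exact arithmetic. It remains open whether MRK has an exact rate for almost every matrix and almost every initial approximation.

\end{document}
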